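# Robust PCA in High Dimension: The Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times a robust PCA algorithm must reweight contaminated data when the dimension $m$ is comparable to the sample size. The DHR-PCA algorithm of Feng, Xu and Yan appears in simulations to need a nearly constant number of iterations. We determine the worst-case number, including its leading constant, over all reweighting schemes that tolerate covariance errors of the order of the sampling error. For a diverging signal variance $\sigma^2=m^{o(1)}$, it is
$$R=\frac{\log m}{\log(\sigma^2\log m)}.$$
A deterministic algorithm recovers almost all of the signal in $(1+\epsilon)R$ iterations, for any fixed outlier fraction below 50%. In $(1-\epsilon)R$ iterations, no such scheme can guarantee a constant fraction of it, even with randomization and many weightings per iteration.

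## 1. Introduction

This paper concerns the cost of making principal component analysis (PCA) robust to outliers. The usual approach alternates between computing a weighted covariance matrix and using its spectrum to lower the weights of suspicious points. Each iteration needs a pass over the data and must wait for the previous one.

The HR-PCA algorithm of Xu et al. (2010) deletes one random point per iteration. Feng et al. (2012) replaced this step by a deterministic update of all weights. Their algorithm, DHR-PCA, takes the same number of iterations when the data set is duplicated. In their simulations, where the outliers lie on a line, this number is nearly constant. The bound they prove, however, is linear in the number of outliers.

We ask whether *any* reweighting rule can guarantee a constant number of iterations, and if not, what the right number is. In the model defined below, a constant number suffices exactly when $\sigma$ is at least a fixed power of $m$. For weaker signals there is a sharp threshold at $R$ iterations, where the achievable expressed variance jumps from zero to one. For example, if $\sigma=(\log m)^{o(1)}$, the threshold is $(1+o(1))\log m/\log\log m$.

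The following heuristic explains the formula. Suppose the signal has been located within a subspace of dimension $k$. A fraction $p$ of points, each of ordinary length in that subspace, can raise the variance to $\sigma^2$ in about $pk/\sigma^2$ of its directions. The next PCA cannot tell these directions from the signal. An adversary who divides an outlier fraction $\lambda$ into $r$ groups can repeat this until $(\sigma^2r/\lambda)^r\approx m$, which gives $r\approx R$. We prove that this strategy works and that no strategy does asymptotically better.

## 2. Related Work

Iterative reweighting, now usually called filtering, is a standard tool in robust estimation (Diakonikolas et al., 2016). Kong et al. (2020) and Jambulapati et al. (2020) apply it to PCA. Several methods use few iterations. Lai et al. (2016) recurse on the top half of the spectrum, using $\log_2m$ levels and accumulating error at each. Dong et al. (2019) use matrix multiplicative weights to reduce the spectral norm by a constant factor in $O(\log m)$ iterations. Diakonikolas et al. (2023) obtain polylogarithmically many iterations for robust PCA with a general covariance. These works pursue accuracy and total running time. We know of no earlier $o(\log m)$ iteration bound for a large constant signal strength, nor of a matching lower bound.

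Our algorithm combines the weight update of DHR-PCA with a capped form of matrix multiplicative weights, as in Warmuth & Kuzmin (2008) and Diakonikolas et al. (2021). The saving of $\log\log m$ arises because an iteration either makes rapid progress or spends part of a bounded budget. A similar dichotomy underlies the distributed vertex cover algorithm of Bar-Yehuda et al. (2017).

Our model is a matrix version of statistical queries (Kearns, 1998). Diakonikolas et al. (2017) use hidden directions to bound the number and precision of such queries in robust estimation. Dagan & Feldman (2020) show that interaction is necessary for learning large-margin halfspaces under privacy or communication constraints. Revealing one hidden layer per round is an idea from parallel convex optimization (Nemirovski, 1994). Simchowitz et al. (2017) bound the number of matrix–vector products within a single PCA, which is free in our model.

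## 3. The Algorithm

We first define the data model and what counts as an iteration. We then present the algorithm and state the upper and lower bounds.

### 3.1. Problem Setup

We use the model of Feng et al. (2012). Of the observations $y_1,\dots,y_n\in\mathbb R^m$, exactly $t=(1-\lambda)n$ are authentic, where $0<\lambda<1/2$. They have the form $z_i=Ax_i+\mathbf n_i$, with $A\in\mathbb R^{m\times d}$ and independent noise $\mathbf n_i\sim\mathcal N(0,I_m)$. The $x_i$ are drawn independently from an absolutely continuous, spherically symmetric law $\mu$ with covariance $I_d$. The other observations are arbitrary. Put
$$\sigma^2=\operatorname{tr}(AA^T),\qquad \nu=\max(m/n,1),\qquad \kappa=1/2-\lambda.$$
The expressed variance of orthonormal vectors $w_1,\dots,w_d$ is $\mathrm{E.V.}=\sigma^{-2}\sum_j\|A^Tw_j\|^2$. We write $P_V$ for the orthogonal projection onto $V$. Matrix norms are operator norms unless marked otherwise, logarithms are natural, and $m\ge3$.

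A *query* is a measurable weight function $\alpha:\mathbb R^m\to[0,1]$. An *admissible answer* is a symmetric matrix $\hat\Sigma$ with
$$\|\hat\Sigma-\Sigma_\alpha\|\le\tau,\qquad\text{where }\Sigma_\alpha=\frac1n\sum_{i=1}^n\alpha(y_i)y_iy_i^T.$$
A *reweighting scheme* sees the data only through such answers. In each *iteration* it submits up to $q$ queries, which may depend arbitrarily on earlier answers and on random coins.

Some tolerance $\tau$ is needed for a lower bound, since exact answers to many parallel queries would reveal individual points. For clean Gaussian data with $n\asymp m$ and $1\le\sigma^2\le m$, the sample covariance is already at distance of order $\sigma$ from its expectation (Koltchinskii & Lounici, 2017). Our lower bound uses errors of this order. Our algorithm tolerates any $\tau=o(\sigma^2)$, including $\tau=0$.

The upper bound needs only the following properties. Here $\mathbb E_Z$ and $\Pr_Z$ denote the average and the proportion over the authentic samples.

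**Condition 1.** *There are $\bar c\ge1$ and $a\in(0,1]$ such that (I) $\mathbb E_Z\mathbf n\mathbf n^T\preceq\bar cI$; (II) $\mathbb E_Zxx^T\preceq2I$; (III) $\Pr_Z(|u^Tx|<a)\le\kappa/2$ for every unit $u\in\mathbb R^d$.*

For fixed $d,\mu,\lambda$ and bounded $\nu$, this holds with constant $\bar c$ and $a$, with probability tending to one. Part (I) is the norm bound for Gaussian matrices, and (II) is the law of large numbers. For (III), choose $a$ so that a centered slab of half-width $a$ has $\mu$-measure at most $\kappa/4$, and apply uniform convergence over slabs.

### 3.2. The Voting Algorithm

In each iteration of the main loop, the algorithm finds a subspace that nearly contains the signal and casts a vote for it. A matrix $H$ adds up the votes, and a matrix $U$ acts as a soft projection onto the $k$ leading directions of $H$. Intersecting the subspaces would add their errors, whereas voting averages them.

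The inputs are $d,\lambda,\sigma,\bar c$ and accuracy parameters $\delta,\zeta\in(0,1]$. Define
$$\ell=\delta\sigma^2,\qquad T=100\bar c,\qquad K(D)=\frac{\zeta\ell\log D}{T},\qquad r(D)=\left\lceil\frac{(1+\zeta)^2\log D}{\log K(D)}\right\rceil.$$

---

**Procedure** Reduce$(V,D)$, for a subspace $V$ and $D\ge\max(3,\dim V)$.

All points are projected onto $V$, and all matrices act on $V$.

**Initialize** $K=K(D)$, $r=r(D)$, $k=\lceil r\sigma^2\rceil$, $H=0$, $\alpha\equiv1$. If $k\ge\dim V$, set $V'=V$ and go to Step 6.

**Repeat** Steps 1–4 $r$ times.

1. Set $U=(I+e^{\theta}K^{-H})^{-1}$, with $\theta\in\mathbb R$ chosen so that $\operatorname{tr}U=k$.
2. Query $\beta(y)=\alpha(y)\mathbf 1\{y^TUy\le Tk\}$ and receive $\hat\Sigma$.
3. Let $G=U^{1/2}(\hat\Sigma-\ell I)U^{1/2}$, and let $\Pi$ project onto its positive eigenspace. With $W=U^{1/2}\Pi U^{1/2}$, update
$$\alpha(y):=\alpha(y)-\beta(y)\frac{y^TWy}{Tk}.$$
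4. Let $M=U^{-1/2}\Pi G\Pi U^{-1/2}$, and let $P$ project onto the eigenvectors of $M$ with eigenvalue above $\ell$. Update $H:=H+P$.

**Finish** as follows.

5. Let $V'$ be spanned by $k$ leading eigenvectors of $H$.
6. Query $\beta(y)=\mathbf 1\{\|P_{V'}y\|^2\le Tk\}$ and compress the answer to $V'$. Return the span $V''$ of its eigenvectors with eigenvalue above $2\ell$.

---

**Algorithm 1** Voting HR-PCA.

1. Let $r_1=r(m)$. Compute $V=\mathrm{Reduce}\big(\mathrm{Reduce}(\mathbb R^m,m),\,2Tr_1/\delta\big)$.
2. Put $\rho=\sqrt\delta/4$ and $h=4\ell/\kappa$. Take a $\rho$-net $\mathcal U$ of the unit sphere of $V$, of size at most $(3/\rho)^{\dim V}$.
3. For each $u\in\mathcal U$ in turn, query $\min\{1,h/(u^Ty)^2\}$. Call $u$ *flat* if $u^T\hat\Sigma u<h/2$.
4. Find $u_1,\dots,u_d\in\mathcal U$ such that every $u\in\mathcal U$ with $\max_j|u^Tu_j|\le\rho$ is flat. Output $d$ orthonormal vectors whose span contains them. (If $V=\{0\}$, output any.)

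---

Step 3 of Reduce is the update of DHR-PCA, with $W$ in place of the projection onto the principal components. The truncation in Step 2 is temporary, so its effect on authentic points does not accumulate.

**Theorem 1.** (Finite Sample Performance) *Suppose Condition 1 holds and $\delta\sigma^2\ge\max(2\tau,300\bar c/\zeta)$. Let $r_2=r(2Tr_1/\delta)$. For any outliers and any admissible answers, Algorithm 1 uses at most*
$$N=r_1+r_2+2+(12/\sqrt\delta)^{2Tr_2/\delta}$$
*iterations, with one query each, and its output satisfies*
$$\mathrm{E.V.}\ge1-\frac{d\delta}{a^2}\left(\frac{144}{\zeta}+\frac{33}{\kappa}\right).$$
*For fixed $\delta,\zeta,\bar c$, as $m,\sigma\to\infty$, we have $N\le((1+\zeta)^2+o(1))R+O(1)$.*

**Theorem 2.** (Finite Sample Lower Bound) *There is a universal constant $C_0$ with the following property. Let $d=1$, $\mu=\mathcal N(0,1)$, $\sigma\ge1$ and $\tau\ge C_0\sigma\nu$. Put $b=\lceil C_0\sigma^2\log m/\lambda\rceil$, and suppose $r,q\ge1$ satisfy*
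$$b^{r+8}\lceil\log 2q\rceil\le m.$$
*Consider any randomized scheme that runs for $r$ iterations of $q$ queries and outputs $q$ unit vectors. There are an $A$ of norm $\sigma$, a distribution of outliers, and a rule giving admissible answers, for which the best output has expected E.V. at most $2/b$.*

DHR-PCA also reads a step size from the data and selects among its iterates by a trimmed variance. Parallel queries and multiple outputs account for both. If step sizes are rounded to a fixed grid of $\exp(m^{o(1)})$ values, a scheme can follow every sequence of at most $\log m$ step sizes at once and output every iterate.

Together, the two bounds locate the threshold.

**Theorem 3.** (Asymptotic Threshold) *Fix $d$, $\lambda\in(0,1/2)$ and $\epsilon\in(0,1)$. Let $m\to\infty$ with $n/m\to c_1\in(0,\infty)$, $\sigma\to\infty$, $\sigma=m^{o(1)}$ and $C_0\sigma\nu\le\tau=o(\sigma^2)$.*

*(i) For every fixed $\mu$, Algorithm 1 with suitable parameters uses at most $(1+\epsilon)R$ iterations for large $m$, and achieves $\mathrm{E.V.}\to1$ in probability against arbitrary outliers.*

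*(ii) For Gaussian $\mu$, every scheme with at most $(1-\epsilon)R$ iterations of $\exp(m^{o(1)})$ queries has $\mathrm{E.V.}\to0$ in probability on some sequence of instances.*

*Proof.* The assumptions give $R\to\infty$. For (i), apply Theorem 1 with $\delta=\zeta^2$ and let $\zeta\to0$ sufficiently slowly. For (ii), we have $\log b=(1+o(1))(\log m)/R$, so Theorem 2 applies. If $d>1$, pad $A$ with zero columns and treat the $d$ output vectors as a list. ∎

Theorems 1 and 2 also show that a bounded number of iterations achieves $\mathrm{E.V.}\ge1-\epsilon$ exactly when $\sigma\ge m^{\Omega(1)}$, under the remaining assumptions of Theorem 3.

## 4. A Hard Instance

We now construct the data used for Theorem 2. Set
$$L=b\lceil\log2q\rceil,\qquad k=b^7L,\qquad k_j=kb^{r-j}\quad(0\le j\le r).$$
The hypothesis gives $k_0\le m$ and $r\le\log m$. Fix a subspace $V_0$ of dimension $k_0$, and draw uniformly a chain
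$$V_0\supset V_1\supset\dots\supset V_r\supset V_{r+1}=\operatorname{span}(v),$$
where $\dim V_j=k_j$ for $j\le r$ and $\|v\|=1$. Put $E_j=V_j\cap V_{j+1}^\perp$ and $A=\sigma v$.

An authentic point has the law of $\xi_*+g$, where $\xi_*\sim\mathcal N(0,I/2+\sigma^2vv^T)$ and $g\sim\mathcal N(0,I/2)$ are independent. For $0\le i<r$, an outlier of group $i$ has the law of $\xi_i+g$, where
$$\xi_i=(I-P_{V_i})\xi_*+\rho_i\theta_i,\qquad \rho_i=\|P_{V_i}\xi_*\|,$$
and $\theta_i$ is an independent uniform unit vector in $E_{i+1}$. Thus the $V_i$-component of $\xi_*$ keeps its length but is turned into $E_{i+1}$. The law of group $i$ depends only on $V_i,V_{i+1},V_{i+2}$.

The covariances of these laws are
$$C_*=I+\sigma^2vv^T,\qquad C_i=I-\tfrac12P_{V_i}+\gamma_iP_{E_{i+1}},\qquad \gamma_i=\frac{k_i/2+\sigma^2}{\dim E_{i+1}}\in[b/2,b].$$
All have norm at most $2b$. Put $p_*=1-\lambda$, and define $p_{r-1},\dots,p_0$ in this order by
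$$p_i\gamma_i=(1-\lambda)\sigma^2-\tfrac12\sum_{h\ge i+2}p_h.\tag{1}$$
Since $2r\sigma^2/b\le\lambda$, induction gives $0\le p_i\le2\sigma^2/b$ and $\sum_{i=0}^{r-1}p_i\le\lambda$. We draw $\lfloor p_in\rfloor$ independent points from group $i$ and put the remaining outliers at the origin.

For $0\le j<r$, let $\mathcal I_j=\{*,j,\dots,r-1\}$. The masses are chosen so that these components, taken together, have no preferred direction in $V_{j+1}$.

**Lemma 1.** *The matrix $B_j=\sum_{c\in\mathcal I_j}p_cC_c$ is determined by $V_j$ and $V_{j+1}$.*

*Proof.* Let $p=\sum_{c\in\mathcal I_j}p_c$. The matrix acts as $p$ on $V_j^\perp$ and as $p-p_j/2$ on $E_j$. On $E_s$, for $j<s\le r$, it acts as
$$p-\tfrac12\sum_{j\le i\le s}p_i+p_{s-1}\gamma_{s-1}=p-\tfrac12\sum_{i\ge j}p_i+(1-\lambda)\sigma^2$$
by (1), where the sums run over outlier groups. This is also its eigenvalue on $v$. Hence it is scalar on $V_{j+1}$. ∎

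## 5. Proof of Theorem 1

We show that most authentic weight survives, so that the signal receives nearly every vote. We then show that few directions can do so. Throughout, $\tau\le\ell/2$, $\bar c\le\ell/300$ and $K(D)\ge3\log D$. A subscript $s$ denotes iteration $s$ of the loop in Reduce.

### 5.1. The Weight Budget

**Lemma 2.** *In each call to Reduce, $\sum_s\operatorname{tr}(U_sP_s)\le Tk/\ell$, and every query satisfies $\mathbb E_Z\beta\ge3/4$.*

*Proof.* Since $0\preceq W\preceq U\preceq I$, the truncation keeps $\alpha$ in $[0,1]$. Put
$$g_s=\operatorname{tr}(\Pi_sG_s)=\operatorname{tr}(U_sM_s)=\operatorname{tr}\big(W_s(\hat\Sigma_s-\ell I)\big)\ge0.$$
In iteration $s$, the average weight of all $n$ points falls by
$$\frac{\operatorname{tr}(W_s\Sigma_{\beta_s})}{Tk}\ge\frac{g_s+(\ell/2)\operatorname{tr}W_s}{Tk}.$$
The total fall is at most one. Hence $\sum_sg_s\le Tk$ and $\sum_s\operatorname{tr}W_s\le2Tk/\ell$. The first claim follows because $\ell P_s\preceq M_s$.

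For $0\preceq X\preceq I$, Condition 1 gives $\mathbb E_Zz^TXz\le2\bar c\operatorname{tr}X+4\sigma^2$. So over the whole loop, $\mathbb E_Z\alpha$ falls by at most
$$\frac{2\bar c\sum_s\operatorname{tr}W_s+4r\sigma^2}{Tk}\le\frac{4\bar c}{\ell}+\frac4T<0.06.$$
By Markov's inequality, each truncation, including the one in Step 6, excludes at most a fraction $(2\bar ck+4\sigma^2)/(Tk)\le0.06$ of the authentic points. ∎

**Lemma 3.** *Let $\hat\Sigma$ answer a query with $\mathbb E_Z\beta\ge3/4$. If $u$ is a unit vector with $u^T\hat\Sigma u\le2\ell$, then $\|A^Tu\|^2\le24\ell/a^2$.*

*Proof.* By (III) and $\kappa/2\le1/4$, we have $\mathbb E_Z\beta(u^TAx)^2\ge a^2\|A^Tu\|^2/2$. Also $(u^Tz)^2\ge(u^TAx)^2/2-(u^T\mathbf n)^2$. Therefore
$$\tfrac14a^2\|A^Tu\|^2-\bar c\le\mathbb E_Z\beta(u^Tz)^2\le2u^T\Sigma_\beta u\le5\ell.\qquad∎$$

### 5.2. Counting the Votes

**Lemma 4.** *After the loop, the $k$-th largest eigenvalue $h_k$ of $H$ is at most $r/(1+\zeta)$.*

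*Proof.* The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ (Bhatia, 1997). Applying it on each exterior power, and using $\det(I+Z)=\sum_p\operatorname{tr}\wedge^pZ$, gives
$$\det(I+e^{X+Y})\le\det(I+e^Xe^Y).\tag{2}$$
Define
$$\Psi(H)=\min_\theta\big\{\log\det(I+e^{-\theta}K^H)+k\theta\big\}.$$
The expression is convex in $\theta$ with derivative $k-\operatorname{tr}U$, so Step 1 selects the minimizer. For that $\theta$, apply (2) with $X=H\log K-\theta I$ and $Y=P\log K$. Since $e^Y=I+(K-1)P$ and $U=(I+e^X)^{-1}e^X$, we get
$$\Psi(H+P)\le\Psi(H)+\log\det\big(I+(K-1)UP\big)\le\Psi(H)+K\operatorname{tr}(UP).$$

Taking $\theta=\log(D/k)$ shows that $\Psi(0)\le k\log(eD/k)\le k\log D$. The inequality $\log(1+e^x)\ge\max(x,0)$ shows that $\Psi(H)\ge kh_k\log K$. With Lemma 2, these give
$$h_k\log K\le\log D+KT/\ell=(1+\zeta)\log D.$$
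The definition of $r$ completes the proof. ∎

**Lemma 5.** *The output of Reduce satisfies $\dim V''\le2Tr/\delta$ and $\|(P_V-P_{V''})A\|^2\le72\ell/(\zeta a^2)$.*

*Proof.* We have $M_s\succeq\hat\Sigma_s-\ell I$ on $V$. So every unit $u\in V$ with $P_su=0$ has $u^T\hat\Sigma_su\le2\ell$, and Lemma 3 gives
$$A^T(P_V-P_s)A\preceq(24\ell/a^2)I.$$
By Lemma 4,
$$\sum_{s=1}^r(P_V-P_s)=rP_V-H\succeq\frac{r\zeta}{1+\zeta}(P_V-P_{V'}).$$
Thus $\|(P_V-P_{V'})A\|^2\le48\ell/(\zeta a^2)$. This is trivially true if the loop is skipped. By Lemma 3, Step 6 adds at most $24\ell/a^2$ to the squared norm.

In Step 6, the trace of $\Sigma_\beta$ on $V'$ is at most $Tk$, and each retained eigenvector contributes at least $2\ell-\tau\ge\ell$. Hence $\dim V''\le Tk/\ell\le2Tr/\delta$. ∎

### 5.3. Bounds on the Output and the Iterations

After the two calls, $\dim V\le2Tr_2/\delta$ and $\|(I-P_V)A\|^2\le144\ell/(\zeta a^2)$. In Step 3 of Algorithm 1, $u^T\hat\Sigma u$ is within $\tau$ of the average of $\min\{(u^Ty_i)^2,h\}$.

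If $\|A^Tu\|^2\le\ell/4$, then $u$ is flat, because
$$u^T\hat\Sigma u\le\lambda h+\ell+2\bar c+\tau<\lambda h+4\ell=h/2.$$
If $\|A^Tu\|^2\ge4h/a^2$, then $(u^Tz)^2\ge h$ for all but a fraction $\kappa/2+\bar c/h$ of the authentic points. Such a $u$ is not flat, because
$$u^T\hat\Sigma u\ge(1-\lambda)h-\kappa h/2-\bar c-\tau>h/2.$$

To see that Step 4 succeeds, choose the $u_j$ within $\rho$ of the left singular vectors of $P_VA$ with nonzero singular value, filling any remaining places arbitrarily. If $u\in\mathcal U$ and $\max_j|u^Tu_j|\le\rho$, then $\|A^Tu\|^2\le4\rho^2\sigma^2=\ell/4$, so $u$ is flat.

Now let $S$ be the span of any vectors accepted in Step 4. Every unit vector $u'\in V\cap S^\perp$ is within $\rho$ of a net point, and that point must be flat. Hence
$$\|A^Tu'\|^2\le8h/a^2+2\rho^2\sigma^2\le33\ell/(\kappa a^2).$$
Adding the two losses and using $\|(I-P_S)A\|_F^2\le d\|(I-P_S)A\|^2$ gives the bound on E.V.

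The formula for $N$ follows by counting queries. For fixed $\delta,\zeta,\bar c$, we have $r_1\le((1+\zeta)^2+o(1))R+1$, so the second call has $D=O(\log m)$. If $\sigma^2\ge\log m$, then $r_2=O(1)$ and $N=r_1+O(1)$. Otherwise, $K(D)\ge3\log D$ gives $r_2=o(\log\log m)$, so $N-r_1=(\log m)^{o(1)}$. This is $o(R)$, because in this case $R\ge\log m/(2\log\log m)$. ∎

## 6. Proof of Theorem 2

We use the instance and notation of Section 4. The plan is to show that a query chosen with knowledge of $V_0,\dots,V_j$ can be answered using only $V_0,\dots,V_{j+1}$. All constants in $O(\cdot)$ are universal, and do not depend on $C_0$ once it is large.

We use three standard facts. For (a), see Meckes (2019, Chapter 5). Facts (b) and (c) follow by a net argument from concentration on the sphere and from Bernstein's inequality (Vershynin, 2018, Chapters 4–5).

**(a)** Under Haar measure on $SO(D)$, $D\ge3$, with the Frobenius metric, a smooth $f$ satisfies $\operatorname{Var}f\le O(1/D)\,\mathbb E\|\nabla f\|^2$. A $1$-Lipschitz $f$ satisfies $f\le\mathbb Ef+O(\sqrt{L/D})$ with probability at least $1-e^{-L}$.

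**(b)** If $S\subset\mathbb R^D$ is a fixed subspace and $V$ is a uniformly random subspace of a given dimension, then $\|P_VP_S\|^2=O((\dim V+\dim S+L)/D)$ with probability at least $1-e^{-L}$.

**(c)** If $X_1,\dots,X_N\in\mathbb R^D$ are independent with sub-Gaussian norm at most $s$, then with probability at least $1-e^{-L}$,
$$\Big\|\sum_i\big(X_iX_i^T-\mathbb EX_iX_i^T\big)\Big\|=O\big(s^2(\sqrt{N(D+L)}+D+L)\big).$$

For a query $\alpha$ and a component $c\in\mathcal I_0$, write
$$M_c=\mathbb E\big[\alpha(\xi_c+g)(\xi_c+g)(\xi_c+g)^T\big].$$

### 6.1. From the Sample to the Population

**Lemma 6.** *Fix the chain and $\alpha$. With probability $1-O(r)e^{-L}$, we have $\|\Sigma_\alpha-\sum_cp_cM_c\|=O(\sigma\nu)$.*

*Proof.* Rounding the group sizes changes the mean of $\Sigma_\alpha$ by at most $2rb/n=O(\nu)$. Split each point as $y'+y''$, where $y''=\sigma xv$ for an authentic point and $y''=\rho_i\theta_i$ in group $i$. Each $y'$ is Gaussian with covariance at most $I$. By (c), the average of $\alpha y'y'^T$ and its expectation both have norm $O(\nu)$.

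The average of $\alpha y''y''^T$ is block diagonal, with blocks $E_1,\dots,E_r$ and $\operatorname{span}(v)$. Its expectation has norm at most $\sigma^2$, by (1). For a unit vector $u$,
$$|\rho_i\theta_i^Tu|\le\sqrt{k_i}\,|\theta_i^Tu|+(\rho_i-\sqrt{k_i})_+.$$
The two terms have sub-Gaussian norms $O(\sqrt b)$ and $O(\sigma)$, and $\sigma\le\sqrt b$. Apply (c) to group $i$ with $s^2=O(b)$, $N\le2\sigma^2n/b$ and $D+L\le2m/b$. After division by $n$, the deviation of its block is $O(\sigma\sqrt\nu+\nu)$. The block on $v$ deviates by $O(\sigma^2(\sqrt{L/n}+L/n))=O(\nu)$.

By Cauchy–Schwarz, the cross terms and their expectations have norm $O(\sqrt{\nu(\sigma^2+\nu)})=O(\sigma\nu)$. ∎

### 6.2. The Response of One Component

Put $F(\xi)=\mathbb E_g\alpha(\xi+g)$. Bessel's inequality for Hermite polynomials gives
$$\|\nabla^pF(\xi)\|_F^2\le2^pp!\qquad\text{for all }\xi\text{ and }p.\tag{3}$$
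Let $f_c=\mathbb EF(\xi_c)$ and $J_c=\mathbb E\nabla^2F(\xi_c)$.

**Lemma 7.** *For every component, $\|M_c-f_cC_c-C_cJ_cC_c\|=O(1/b)$.*

*Proof.* Drop the index $c$, and let $\Gamma=C-I/2$ be the covariance of $\xi$. Integration by parts, for the Gaussian and on the sphere, gives $\mathbb E[\xi\phi(\xi)]=\mathbb E[\Theta\nabla\phi(\xi)]$ for smooth $\phi$ whose gradient grows polynomially. Here $\Theta=\Gamma$ for authentic points. For group $i$, with $D=\dim E_{i+1}$,
$$\Theta=\tfrac12(I-P_{V_i})+\frac{\rho_i^2}{D-1}\big(P_{E_{i+1}}-\theta_i\theta_i^T\big).$$
Fix a unit vector $u$. We have $\mathbb E\rho_i^2=\gamma_iD$, $\operatorname{Var}\rho_i^2\le k_i$ and $\mathbb E(\theta_i^Tu)^2\le1/D$. Consequently
$$\mathbb E\|(\Theta-\Gamma)u\|^2=O(b^2/k)=O(b^{-4}).$$
Apply the integration formula to $\phi=F(\xi)u^T\xi$, and to $\phi=w^T\nabla F$ for a fixed vector $w$. By (3) and Cauchy–Schwarz,
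$$\begin{aligned}\mathbb E[F\,(u^T\xi)^2]&=f\,u^T\Gamma u+\mathbb E[(u^T\Gamma\nabla F)(u^T\xi)]+O(b^{-3/2}),\\ \mathbb E[(w^T\nabla F)(u^T\xi)]&=u^T\Gamma Jw+O(b^{-2}\|w\|).\end{aligned}$$
Integration by parts in $g$ gives the exact identity
$$u^TMu=\mathbb E\big[F\,(u^T\xi)^2+(u^T\nabla F)(u^T\xi)\big]+\tfrac12f+\tfrac14u^TJu.$$
Substitute the two estimates, using $w=\Gamma u$ and $w=u$. The result is $u^T(fC+CJC)u+O(1/b)$, uniformly in $u$. ∎

### 6.3. One Subspace per Iteration

**Lemma 8.** *Fix $j<r$, the subspaces $V_0,\dots,V_j$, and a query $\alpha$. There is a symmetric matrix $\tilde\Sigma$, determined by $\alpha$ and $V_0,\dots,V_{j+1}$, such that with probability $1-O(r)e^{-L}$ over the rest of the chain,*
$$\Big\|\tilde\Sigma-\sum_cp_cM_c\Big\|=O(\sigma^2/\sqrt b).$$

*Proof.* Generate the rest of the chain by applying a Haar rotation $Q$ of $V_j$, extended by the identity on $V_j^\perp$, to a fixed chain. For $c\in\mathcal I_j$, both $f_c$ and $J_c$ then have the form
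$$Z(Q)=\mathbb E_\xi\Phi(Q\xi),\qquad \Phi\in\{F,\nabla^2F\},$$
where $\xi$ has the law of $\xi_c$ for the fixed chain. The pair $((I-P_{V_j})\xi_c,\|P_{V_j}\xi_c\|)$ has the same law for all $c\in\mathcal I_j$. So the averages of $f_c$ and $J_c$ over $Q$ do not depend on $c$. Call them $\bar f$ and $\bar J$. They are determined by $\alpha$ and $V_j$.

For a scalar random variable $\phi$, we have $\|\mathbb E\phi\xi\|^2\le\|\mathbb E\xi\xi^T\|\,\mathbb E\phi^2$. Sum this over the entries of $\nabla\Phi$ and use (3). It follows that the Jacobian $\mathbb E[\nabla\Phi(Q\xi)\otimes\xi]$ of $Z$ has squared Frobenius norm $O(b)$, at every matrix $Q$. Summing the variance bound in (a) over the entries of $Z$ gives $\mathbb E\|Z-\mathbb EZ\|_F^2=O(b/k)$. The function $\|Z-\mathbb EZ\|_F$ is also $O(\sqrt b)$-Lipschitz. Hence, with probability $1-O(r)e^{-L}$,
$$|f_c-\bar f|+\|J_c-\bar J\|_F=O(\sqrt{bL/k})=O(b^{-3})\qquad\text{for all }c\in\mathcal I_j.$$

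Obtain $J'$ from $\bar J$ by zeroing the eigenvalues of absolute value at most $b^{-3}$, and let $S$ be its range. By (3), $\|J'\|=O(1)$ and $\dim S=O(b^6)$. Lemma 7 now gives
$$\|M_c-\bar fC_c-C_cJ'C_c\|=O(1/b)\qquad(c\in\mathcal I_j).\tag{4}$$

The subspace $S$ does not depend on $Q$, and $\dim S+L+1=O(k/b)$. Apply (b) inside $V_j$ to the projection of $S$. With probability $1-O(r)e^{-L}$,
$$\|P_{V_i}P_S\|=O(b^{-(i-j)/2})\qquad(j\le i\le r+1).\tag{5}$$
We use (5) to simplify the terms $C_cJ'C_c$, through the following inequality for symmetric $C,C'$:
$$\|CJ'C-C'J'C'\|\le\|J'\|\,\|(C-C')P_S\|\,\big(\|CP_S\|+\|C'P_S\|\big).$$

- **Authentic points.** Since $j<r$, we have $\|(C_*-I)P_S\|=O(\sigma^2/b)$. Replacing $C_*$ by $I$ costs $O(\sigma^2/b)$.
- **Groups $i>j$.** Here $\|(C_i-I)P_S\|=O(b^{-(i-j-1)/2})$. Since $p_i\le2\sigma^2/b$, replacing all these $C_i$ by $I$ costs $O(\sigma^2/b)$ in the weighted sum.
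- **Group $j$.** Let $\tilde C=I-\frac12P_{V_j}+\gamma_jP_{V_{j+1}}$, which equals $C_j+\gamma_jP_{V_{j+2}}$. Then $\|\tilde CP_S\|=O(\sqrt b)$ and $\|(\tilde C-C_j)P_S\|=O(1)$. Replacing $C_j$ by $\tilde C$ costs $O(p_j\sqrt b)=O(\sigma^2/\sqrt b)$ in the weighted sum.

Together with (4), these bounds prove the estimate for
$$\tilde\Sigma=\sum_{i<j}p_iM_i+\bar fB_j+p_j\tilde CJ'\tilde C+\Big(p_*+\sum_{i>j}p_i\Big)J'.$$
Every term is determined by $\alpha$ and $V_0,\dots,V_{j+1}$. For the first this holds because $i+2\le j+1$, and for the second by Lemma 1. ∎

### 6.4. Bound on the Expressed Variance

Consider an ideal run in which every query of iteration $j+1$ receives the matrix $\tilde\Sigma$ of Lemma 8. By induction, these queries depend only on the scheme's coins and on $V_0,\dots,V_j$. In particular they do not depend on the sample, so Lemmas 6 and 8 apply to each of them. For large $C_0$, all ideal answers are therefore admissible, except with probability
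$$O(r^2)qe^{-L}\le O(r^2)2^{-b}\le1/b.$$

Let the actual rule return the ideal answer when it is admissible and the exact answer otherwise. The actual and ideal runs then agree with probability at least $1-1/b$.

The ideal outputs $w_1,\dots,w_q$ depend only on the coins and on $V_0,\dots,V_r$. Given these, $v$ is uniform on the unit sphere of $V_r$, so
$$\mathbb E\max_l(w_l^Tv)^2=O\big(\log(2q)/k\big)\le1/b.$$
Averaged over the chain, the best actual output thus has expected E.V. at most $2/b$. The same bound holds for some fixed chain. ∎

## 7. Conclusions

We have shown that robust PCA by reweighting has a sharp worst-case threshold at $\log m/\log(\sigma^2\log m)$ iterations. The upper bound is attained by a deterministic algorithm that uses one weighted covariance matrix per iteration. Randomization and parallel weightings do not improve even the leading constant. The nearly constant iteration counts observed for DHR-PCA can therefore be guaranteed, in this model, only for polynomially strong signals.

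The lower bound relies on adversarial errors of the order of the sampling error, and does not cover algorithms with unrestricted access to the points. The algorithm takes $\sigma$ and $\lambda$ as inputs, and its final search contributes a large additive constant. We have not tested it numerically.
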